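# A SHORT PROOF OF THE CHEEGER-TYPE UPPER BOUND FOR THE LAPLACIAN TENSOR OF AN EVEN-UNIFORM HYPERGRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k$ be even and let $G$ be a $k$-uniform hypergraph with positive edge weights and no isolated vertices. Chen, Qi, and Zhang [*SIAM J. Sci. Comput.*, 39 (2017), pp. A2508–A2537] proved that the second smallest Z-eigenvalue of their normalized Laplacian tensor of $G$ is at most $2^{k/2}$ times the Cheeger constant of $G$. We give a short, self-contained proof of this theorem. The main estimate, originally obtained by a piecewise analysis of the first and second derivatives of a polynomial, follows from one application of the arithmetic-geometric mean inequality. A separate short argument shows that, under the same assumptions, the factor $2^{k/2}$ can be replaced by $2(6/k)^{k/2-1}$, which never exceeds $3$.

**Key words.** algebraic connectivity, Cheeger constant, hypergraph partitioning, Laplacian tensor, Z-eigenvalue

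**AMS subject classifications.** 05C50, 05C65, 15A18, 15A69

## 1. Introduction.

Spectral partitioning replaces the search for a sparse cut by an eigenvalue problem. For graphs, the method goes back to Fiedler [4, 5], and the Cheeger inequality compares the relevant eigenvalue with the best cut. One half of that inequality says that the second smallest eigenvalue of the normalized Laplacian matrix is at most twice the Cheeger constant. It is proved by evaluating the Rayleigh quotient at a two-valued test function [3, Chapter 2].

For hypergraphs, the answer depends on the choice of a Laplacian. Cheeger inequalities for Laplacian matrices were studied by Mulas [11], Xu and Zhou [13], and Kamal and Bagchi [7]. Li and Milenkovic [8] treated nonlinear $p$-Laplacians. A third choice is a tensor. In 2012, Hu and Qi [6] attached a Laplacian tensor to an even-uniform hypergraph and measured connectivity by its Z-eigenvalues. In 2017, Chen, Qi, and Zhang [2] introduced a normalized version. For a $k$-uniform hypergraph $G$ with $k$ even, positive weights, and no isolated vertices, they proved that its second smallest Z-eigenvalue $\lambda_1(G)$ and the Cheeger constant $h_G$ satisfy

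$$\lambda_1(G)\le 2^{k/2}h_G. \tag{1}$$

This is Theorem 2.8 of [2], the result that ties their tensor to hypergraph partitioning. Chang et al. [1] and Maurya and Ravindran [10] later gave bounds of this type for other Laplacian tensors. For the tensor of [2], we know of no proof of (1) other than the original one.

A graph edge can be cut in only one way, while a hyperedge can be split into parts of different sizes. The main difficulty in (1) is to show that separating a single vertex is the most expensive split. In [2, Lemma 2.7], this is deduced from an inequality for a polynomial on an interval. The cases $k=2$, $k=4$, and $k\ge6$ are handled separately. In the last case, the interval is divided into three pieces, on which monotonicity or convexity is established. The proof of (1) also uses a variational theorem [2, Theorem 2.6], which rests on a description of the null space of the tensor and treats connected and disconnected hypergraphs separately.

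In this paper, we prove (1) in full without using any result of [2]. The test vector is that of [2] up to scaling, and the overall plan is theirs and is classical for graphs [3]. Our contribution is a proof of the splitting estimate in a few lines, for all $k$ at once: the cost of any split with at least two vertices on each side is bounded by a product of $k$ numbers whose mean is at most $k-1$. We also shorten the other two steps. Of the variational theorem we keep only the Lagrange multiplier argument, so connected components play no role. The test vector is written with a shift that never has to be computed.

The paper is arranged as follows. Section 2 contains the definitions and the whole proof of (1). In section 3, which that proof does not need, we reduce the constant. Section 4 concludes. The optimization algorithm of [2] is not considered here.

## 2. The algebraic connectivity and the Cheeger constant.

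### 2.1. Preliminary.

Throughout, $k\ge2$ is even and $G=(V,E,\mathbf w)$ is a $k$-uniform hypergraph on $V=\{1,\dots,n\}$. Each edge $e\in E$ is a $k$-element subset of $V$ with a weight $w_e>0$. Every degree $d_i=\sum_{e\ni i}w_e$ is assumed to be positive. We write $\boldsymbol\delta=[\delta_i]$ with $\delta_i=d_i^{1/k}$, and $\|\cdot\|$ is the Euclidean norm.

For a nonempty proper subset $X$ of $V$, put $\overline X=V\setminus X$ and $\operatorname{vol}X=\sum_{i\in X}d_i$. Let $\operatorname{cut}(X)$ be the total weight of the edges meeting both $X$ and $\overline X$. The Cheeger constant is

$$h_G=\min_{\emptyset\ne X\subsetneq V}\ \frac{\operatorname{cut}(X)}{\min(\operatorname{vol}X,\operatorname{vol}\overline X)}.$$

The normalized Laplacian tensor of [2] is the symmetric tensor $\widetilde{\mathcal L}$ of order $k$ whose homogeneous form is

$$\widetilde{\mathcal L}\mathbf x^k=\frac{k^k}{(k-1)^k+k-1}\sum_{e\in E}w_e\sum_{i\in e}\Bigg(\frac{x_i}{\delta_i}-\frac1k\sum_{j\in e}\frac{x_j}{\delta_j}\Bigg)^k. \tag{2}$$

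The vector $\widetilde{\mathcal L}\mathbf x^{k-1}$ is $1/k$ times the gradient of this form. A unit vector $\mathbf x\in\mathbb R^n$ is a Z-eigenvector with Z-eigenvalue $\lambda$ if $\widetilde{\mathcal L}\mathbf x^{k-1}=\lambda\mathbf x$ [9, 12]. In that case $\lambda=\widetilde{\mathcal L}\mathbf x^k\ge0$.

The vector $\boldsymbol\delta/\|\boldsymbol\delta\|$ is a trivial Z-eigenvector with Z-eigenvalue $\lambda_0=0$. The *algebraic connectivity* $\lambda_1(G)$ is the next Z-eigenvalue, where zero is counted again if it has another linearly independent Z-eigenvector. In other words, $\lambda_1(G)$ is the smallest Z-eigenvalue that has a Z-eigenvector not parallel to $\boldsymbol\delta$.

### 2.2. A short proof of the upper bound.

We begin with the Rayleigh bound. Let $\boldsymbol\delta^\perp=\{\mathbf x\in\mathbb R^n:\mathbf x^\top\boldsymbol\delta=0\}$.

**Lemma 2.1.** *For every $\mathbf x\in\boldsymbol\delta^\perp$, we have $\lambda_1(G)\|\mathbf x\|^k\le\widetilde{\mathcal L}\mathbf x^k$.*

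*Proof.* Let $\mathbf y$ minimize the form (2) on the unit sphere of $\boldsymbol\delta^\perp$. Adding a multiple of $\boldsymbol\delta$ to $\mathbf x$ does not change (2), so the gradient of (2) always lies in $\boldsymbol\delta^\perp$. By the Lagrange multiplier rule in the space $\boldsymbol\delta^\perp$, the gradient at $\mathbf y$ is a multiple of $\mathbf y$. Hence $\mathbf y$ is a Z-eigenvector orthogonal to $\boldsymbol\delta$, and $\lambda_1(G)\le\widetilde{\mathcal L}\mathbf y^k$. The lemma follows by homogeneity. ∎

Next, we compare the ways of splitting an edge.

**Lemma 2.2.** *If $q$ and $r$ are positive integers with $q+r=k$, then*

$$qr^k+rq^k\le(k-1)^k+k-1.$$

*Proof.* Assume $q\le r$. If $q=1$, the two sides are equal. Otherwise $r\le k-2$, so the $k$ numbers $k,\ qr,\ r,\dots,r$ have sum

$$k+qr+(k-2)r\le k+(k-2)(q+r)=k(k-1).$$

By the arithmetic-geometric mean inequality, their product is at most $(k-1)^k$. Since $q\le r$, we get

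$$qr^k+rq^k=qr\,(r^{k-1}+q^{k-1})\le qr\,(r+q)\,r^{k-2}=k\cdot qr\cdot r^{k-2}\le(k-1)^k.\qquad ∎$$

**Theorem 2.3** (Chen, Qi, and Zhang [2]). *Let $k$ be even and let $G$ be a $k$-uniform hypergraph with positive weights and no isolated vertices. Then*

$$\lambda_1(G)\le2^{k/2}h_G.$$

*Proof.* Let $X$ attain $h_G$ and put $\nu=\min(\operatorname{vol}X,\operatorname{vol}\overline X)$. Define

$$x_i=\begin{cases}(1-t)\,\delta_i&\text{if } i\in X,\\ -t\,\delta_i&\text{if } i\in\overline X,\end{cases}$$

where $t\in\mathbb R$ is chosen so that $\mathbf x\in\boldsymbol\delta^\perp$.

Suppose that an edge $e$ has $q$ vertices in $X$ and $r$ vertices in $\overline X$. On $e$, the numbers $x_i/\delta_i$ deviate from their mean by $r/k$ at the former vertices and by $-q/k$ at the latter. Thus $e$ contributes

$$w_e\,\frac{qr^k+rq^k}{(k-1)^k+k-1}$$

to (2). This is zero if $e$ is not cut, and it is at most $w_e$ otherwise, by Lemma 2.2. Hence

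$$\widetilde{\mathcal L}\mathbf x^k\le\operatorname{cut}(X). \tag{3}$$

Since $2/k\le1$, we have $\sum_{i\in Y}d_i^{2/k}\ge(\operatorname{vol}Y)^{2/k}\ge\nu^{2/k}$ for $Y=X$ and for $Y=\overline X$. Together with $(1-t)^2+t^2\ge\frac12$, this gives

$$\|\mathbf x\|^2=(1-t)^2\sum_{i\in X}d_i^{2/k}+t^2\sum_{i\in\overline X}d_i^{2/k}\ge\frac12\,\nu^{2/k}. \tag{4}$$

Lemma 2.1, (3), and (4) yield $\lambda_1(G)\le2^{k/2}\operatorname{cut}(X)/\nu=2^{k/2}h_G$. ∎

*Remark.* The minimum $\mu=\widetilde{\mathcal L}\mathbf y^k$ in the proof of Lemma 2.1 equals $\lambda_1(G)$, which recovers the variational formula of [2, Theorem 2.6]. Indeed, let $\mathbf z$ be a Z-eigenvector not parallel to $\boldsymbol\delta$, with Z-eigenvalue $\lambda$. The gradient $k\lambda\mathbf z$ lies in $\boldsymbol\delta^\perp$. If $\lambda>0$, then $\mathbf z\in\boldsymbol\delta^\perp$, so $\lambda\ge\mu$. If $\lambda=0$, then (2) vanishes at the nonzero projection of $\mathbf z$ onto $\boldsymbol\delta^\perp$, so $\mu=0$.

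## 3. A smaller constant.

Maurya and Ravindran [10] pointed to the exponential growth of $2^{k/2}$ as a weakness of (1). This growth can be removed without changing the tensor. For $k\ge4$, the estimate (4) is nearly tight only when one vertex carries almost all the volume of its side, and this cannot happen in an optimal cut.

**Theorem 3.1.** *Under the assumptions of Theorem 2.3,*

$$\lambda_1(G)\le2\left(\frac6k\right)^{k/2-1}h_G\le3h_G.$$

*Proof.* Let $W=\sum_{e\in E}w_e$, so that $\operatorname{vol}V=kW$ and $d_i\le W$ for all $i$. Add vertices to the empty set, one at a time, until its volume first reaches $(k-1)W/2$. The resulting set has volume less than $(k+1)W/2$. So both it and its complement have volume at least $(k-1)W/2$, while the cut between them is at most $W$. Therefore $(k-1)h_G\le2$.

Take $X$, $\nu$, and $\mathbf x$ from the proof of Theorem 2.3. Let $Y$ be $X$ or $\overline X$, and let $I$ be the total weight of the edges contained in $Y$. Then

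$$\operatorname{vol}Y\ge kI+\operatorname{cut}(X)\qquad\text{and}\qquad\operatorname{cut}(X)\le h_G\operatorname{vol}Y.$$

Hence every $i\in Y$ satisfies

$$kd_i\le kI+k\operatorname{cut}(X)\le\operatorname{vol}Y+(k-1)\operatorname{cut}(X)\le3\operatorname{vol}Y.$$

Because $2/k-1\le0$, it follows that

$$\sum_{i\in Y}d_i^{2/k}=\sum_{i\in Y}d_i\,d_i^{2/k-1}\ge\left(\frac3k\right)^{2/k-1}(\operatorname{vol}Y)^{2/k}.$$

Using this bound in (4), we obtain $\|\mathbf x\|^k\ge2^{-k/2}(3/k)^{1-k/2}\nu$. Lemma 2.1 and (3) now give

$$\lambda_1(G)\le2^{k/2}\left(\frac3k\right)^{k/2-1}h_G=2\left(\frac6k\right)^{k/2-1}h_G.$$

The last constant is $2$ for $k=2$, is $3$ for $k=4$, and is at most $2$ for $k\ge6$. ∎

## 4. Conclusion.

The bound of Chen, Qi, and Zhang for even-uniform hypergraphs has been derived from the Lagrange multiplier rule, one use of the arithmetic-geometric mean inequality, and a two-valued test vector. A bound on the degrees in an optimal cut then lowers the constant from $2^{k/2}$ to $2(6/k)^{k/2-1}$, which tends to zero as $k$ grows. We do not determine the best constant for $k\ge4$.
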